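# A Sharp Threshold for No-Regret Bandwidth Choice in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imbens and Kalyanaraman showed that a plug-in bandwidth for the local linear regression discontinuity estimator has asymptotically no regret at a fixed distribution whose second derivatives differ across the cutoff. We study when this property can hold uniformly. We consider sharp designs, under local regularity and fourth-moment conditions, in which the leading bias term is accurate on a window of unknown width. Regret is measured against the best bandwidth in that window. For the edge kernel and a quadratic leading term, the critical width is $(3\log\log N)^{1/5}$ times the optimal bandwidth. With any constant larger than 3, a single data-driven rule has uniformly vanishing regret in probability. With any smaller constant, every rule has unbounded regret along some sequence of smooth distributions. We also find the limiting minimax probability of success at the critical width, and bound the relative error of the selected bandwidth. The same rule covers any order of bias in a prespecified finite set.

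**Keywords:** *Bandwidth Selection, Local Linear Regression, Regression Discontinuity Designs, Uniformity, Minimax Bounds*

## 1 Introduction

Regression discontinuity (RD) designs, which go back to Thistlethwaite and Campbell (1960), identify a treatment effect from the jump of a regression function at a cutoff. Following Hahn, Todd and Van der Klaauw (2001) and Porter (2003), the jump is usually estimated by local linear regression. Imbens and Kalyanaraman (2010, 2012; IK below) derived the bandwidth $h_{\rm opt}$ that minimizes the asymptotic mean squared error and proposed an estimator of it. Theorem 4.1 of their 2010 paper concerns a fixed distribution with three continuous derivatives on each side. If the second derivatives differ at the cutoff, the estimated bandwidth is equivalent to $h_{\rm opt}$ and has no regret in the sense of Li (1987). If they agree, the theorem gives only the rate $N^{-12/35}$ for the RD estimator.

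Later work has extended this in several directions. Calonico, Cattaneo and Titiunik (2014) and Calonico, Cattaneo and Farrell (2020) develop plug-in rules for bias-corrected inference. Arai and Ichimura (2018) select two bandwidths and cover equal second derivatives. These optimality results also hold the distribution fixed. Armstrong and Kolesár (2020) show that pointwise-optimal bandwidths can behave poorly. They, and Imbens and Wager (2019), instead minimize worst-case risk under a given curvature bound. Ghosh, Imbens and Wager (2026) estimate a smoothness bound and return to pointwise guarantees. To our knowledge, the exact range over which a feasible bandwidth can uniformly match the infeasible one has not been determined.

We determine this range for classes of distributions in which the leading bias term is accurate on some window around the cutoff. The relevant quantity is the *strength* $t$ of the window, which is the population t-statistic for that term. Under the conditions of Section 3, and with regret measured against the best bandwidth in the window, we make three contributions.

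(i) We give a rule that has no regret with probability tending to one when $t$ exceeds $\sqrt{2\log\log N}$ by a fixed factor. The rule is not told the width of the window or the size of the bias, and it selects the order of the bias from a finite set. We bound its relative error, and show that the stochastic term in the bound is unimprovable.

(ii) For windows of tolerance $1/\log N$, we show that the minimax probability of no regret is $\Phi(t-\sqrt{2\log\log N})+o(1)$, and that our rule attains it. The impossibility result extends from bandwidth rules to all estimators of the jump.

(iii) When the required strength varies with the width of the window, we give a necessary and sufficient condition for a uniformly no-regret rule to exist.

For a fixed distribution with unequal second derivatives, the rule has the optimality properties in IK's theorem with two derivatives rather than three. With three derivatives and a differentiable density, it also has no regret when the second derivatives agree, provided the third-order bias is nonzero. Relative to IK, we add a fourth-moment bound and require the kernel to be continuously differentiable on its support.

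Several ingredients come from earlier work. Stopping at the first significant sign of bias, and then extrapolating downward along a power law, is the idea of Drees and Kaufmann (1998) for tail index estimation. Their critical value is of larger order than $\sqrt{\log\log N}$. Boucheron and Thomas (2015) work at that order, and note, using Darling and Erdős (1956), that this particular stopping rule fails below $\sqrt{2\log\log N}$. Iterated-logarithm lower bounds on rates appear in Spokoiny (1996), in Carpentier and Kim (2015) and, for one-sided RD tests, in Armstrong (2015). Our lower bounds use a likelihood ratio argument standard in minimax testing (Ingster and Suslina, 2003). Reading the bias off the changes of an estimate across bandwidths follows Ruppert (1997). Our refinement step is Lepski's (1990) method in the form of Goldenshluger and Nemirovski (1997).

## 2 Basic model

We observe an outcome $Y_i$ and a forcing variable $X_i$ for $i=1,\dots,N$. The cutoff is zero, and unit $i$ is treated when $X_i\ge0$. Let $m(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $Y_i$ given $X_i=x$. Their one-sided limits at zero are $\mu_\pm$ and $\sigma_\pm^2$. The estimand and the *gap function* are

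$$\tau=\mu_+-\mu_-,\qquad g(x)=m(x)-m(-x)\quad(x>0).$$

For a bandwidth $h$, regress $Y_i$ on $(1,X_i)$ on each side of the cutoff, with weights $K(|X_i|/h)$. The estimator $\hat\tau(h)$ is the right intercept minus the left intercept.

The distribution $P$ of $(Y_i,X_i)$ may change with $N$. A result that holds along every sequence in a class therefore holds uniformly over the class. Throughout, $\Phi$ is the standard normal distribution function, $N\ge16$, and

$$\ell=\log\log N,\qquad \bar b=1/\log N .$$

## 3 Error Criterion and the Infeasible Bandwidth

### 3.1 Error criterion

Let $\mathbf X=(X_1,\dots,X_N)$ and

$${\rm MSE}(h)=\mathbb E\big[(\hat\tau(h)-\tau)^2\mid\mathbf X\big],$$

with value $+\infty$ if $\hat\tau(h)$ is undefined. As IK observe, biases from distant parts of the support may cancel by accident. We therefore compare with bandwidths up to a width $b$, specified below:

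$${\rm MSE}^*=\inf_{0<h\le b}{\rm MSE}(h),\qquad R(h)={\rm MSE}(h)/{\rm MSE}^* .$$

A *rule* is a statistic $\tilde h$ with values in $(0,1]$. Its regret is $R(\tilde h)-1$, where the function $R$ is evaluated at the selected value. This does not by itself describe the realized estimate $\hat\tau(\tilde h)$, which we treat separately.

### 3.2 An expansion of the error on a window

Fix constants $x_0\in(0,1]$ and $\Lambda\ge5$. Fix also a finite set $\mathcal Q\subset(1,\infty)$ of possible orders of bias, containing 2 and 3.

**Assumption 3.1:** The observations are independent draws from $P$. On $[-x_0,x_0]$:

- $X_i$ has a density $f$ that is continuous at zero, with $1/\Lambda\le f\le\Lambda$;
- $\sigma^2(x)\ge1/\Lambda$, $\mathbb E[Y_i^4\mid X_i=x]\le\Lambda$, and the limits $\sigma^2_\pm$ exist;
- $m$ is $\Lambda$-Lipschitz on each side of zero.

**Assumption 3.2:** $K$ is nonnegative and vanishes outside $[0,1]$. On $[0,1]$ it is continuously differentiable and not identically zero.

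Both assumptions are maintained throughout. Put $v=(\sigma_+^2+\sigma_-^2)/f(0)$, $\nu_j=\int_0^1u^jK(u)\,du$, and

$$K^*(u)=\frac{(\nu_2-\nu_1u)K(u)}{\nu_0\nu_2-\nu_1^2},\qquad C_2=\int_0^1K^*(u)^2du,\qquad\lambda_p=\int_0^1u^pK^*(u)\,du .$$

Let $\psi_p(u)$ be $u^p$ minus its unweighted least squares line on $[0,1]$, and let $J_p=\int_0^1\psi_p^2$.

The number $\lambda_p$ is the intercept of the $K$-weighted least squares line for $u^p$. For $p>1$ the residual is strictly convex and changes sign twice in $(0,1)$, so it is positive at zero. Hence $\lambda_p<0$. For the same reason $\psi_p(0)>0$.

We measure the asymmetry of the design and the nonlinearity on the left by

$$\alpha(x)=\sup_{0<y\le x}|f(y)-f(-y)|,\qquad \rho(x)=\inf_{a_0,a_1}\sup_{0<y\le x}|m(-y)-a_0-a_1y| .$$

**Definition 3.1:** $P$ has a *window* of order $p\in\mathcal Q$, coefficient $\kappa\neq0$, width $b\le\bar b$ and tolerance $\eta\ge\max(b,N^{-1/4})$ if, for some $\beta$ and all $0<x\le b$,

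(a) $|f(\pm x)-f(0)|\le\eta$ and $|\sigma^2(\pm x)-\sigma^2_\pm|\le\eta$;

(b) $|g(x)-\tau-\beta x-\kappa x^p|\le\eta|\kappa|x^p$;

(c) $\alpha(x)\rho(x)\le\eta|\kappa|x^p$.

The *strength* of the window is $t=|\kappa|\,(J_pNb^{2p+1}/v)^{1/2}$.

Condition (b) says that the leading nonlinear term of the gap is accurate up to $b$. Condition (c) ensures that curvature common to the two sides cancels from the bias. It holds automatically when $f$ is symmetric. IK's setting corresponds to $p=2$ and $\kappa=\Delta/2$, where $\Delta=m_+''(0)-m_-''(0)$.

With $B=\lambda_p\kappa$, define

$${\rm AMSE}(h)=B^2h^{2p}+\frac{C_2v}{Nh},\qquad h_{\rm opt}=\arg\min_h{\rm AMSE}(h)=\Big(\frac{C_2v}{2pB^2N}\Big)^{1/(2p+1)}. \tag{3.1}$$

For $p=2$ this is IK's infeasible bandwidth.

**Lemma 3.1:** (APPROXIMATION ON A WINDOW) *Consider distributions with windows such that $\eta\to0$ and $t\to\infty$. With probability tending to one, ${\rm MSE}(h)=(1+o(1)){\rm AMSE}(h)$ uniformly over $N^{-1/2}\le h\le b$, and ${\rm MSE}^*=(1+o(1)){\rm AMSE}(h_{\rm opt})$.*

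The strength measures how far the window extends beyond $h_{\rm opt}$:

$$t^2=\frac{J_pC_2}{2p\lambda_p^2}\Big(\frac b{h_{\rm opt}}\Big)^{2p+1}. \tag{3.2}$$

For the edge kernel $K(u)=1-u$ we have $C_2=24/5$ and $\lambda_2=-1/10$. Since $J_2=1/180$, the case $p=2$ gives $t^2=\frac23(b/h_{\rm opt})^5$.

Thus $t\to\infty$ suffices for the infeasible bandwidth to have no regret. We now ask how large $t$ must be for a feasible one.

## 4 Feasible Bandwidth Choice

### 4.1 Proposed rule

A pilot bandwidth fixed in advance can be too wide for the expansion to hold, or too narrow for the bias to be visible. We instead widen the pilot until the data first show nonlinearity in the gap.

For a width $h$ and an order $q\in\mathcal Q$, regress $Y_i$ on $(1,u_i,u_i^q)$, where $u_i=|X_i|/h$. Use ordinary least squares on each side, keeping the units with $u_i\le1$. Let $A_q(h)$ be the right coefficient on $u_i^q$ minus the left one.

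Both $A_q(h)$ and $\hat\tau(h)$ have the form $S=\sum_iw_iY_i$. We use the standard error

$$\widehat{\rm se}(S)=\Big(\sum_iw_i^2\big(Y_i-\bar Y_i(h)\big)^2\Big)^{1/2},$$

where $\bar Y_i(h)$ is the mean outcome of the units within $h$ of the cutoff on the same side as unit $i$. Put

$$T_q(h)=A_q(h)/\widehat{\rm se}(A_q(h)),\qquad \hat s(h)=\widehat{\rm se}(\hat\tau(h)),\qquad D(h)=\hat\tau(h)-\hat\tau(h/2).$$

### 4.2 Algorithm

Let $k=\lceil\ell\rceil$. The *grid* consists of the numbers $2^{-j/k}\bar b\ge N^{-1/2}$, for $j=0,1,\dots$

**Step 1: Locating the window**

A grid point $h$ *signals* if

$$\max_{q\in\mathcal Q}|T_q(h)|>\sqrt{2\ell}+\ell^{-1/4}\qquad\text{or}\qquad\sup_{h/2\le h'\le h}|\hat\tau(h')-\hat\tau(h)|>\ell\,\hat s(h). \tag{4.1}$$

Let $\hat b$ be the smallest grid point that signals. If none does, let $\hat b=\bar b$.

**Step 2: Estimating the order and size of the bias**

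Let $\hat p$ minimize $|D(\hat b/2)-2^{-q}D(\hat b)|$ over $q\in\mathcal Q$. Let $d_0$ be the largest number $2^{-i}\bar b$, with $i$ an integer, that does not exceed $\hat b$. For $d_j=2^jd_0\le\bar b$, $j\ge0$, form the intervals

$$I_j=\frac{1}{(1-2^{-\hat p})\,d_j^{\hat p}}\Big[D(d_j)\pm6\sqrt{\log(j+2+\log\ell)}\;\hat s(d_j)\Big].$$

Let $\hat B$ be the midpoint of the last nonempty set among $I_0,\ I_0\cap I_1,\ I_0\cap I_1\cap I_2,\dots$

**Step 3: Calculating the bandwidth**

Let $\hat h$ be the point of $[\hat b/(2k),\,2^{-1/k}\hat b]$ closest to

$$\Big(\frac{\hat b\,\hat s(\hat b)^2}{2\hat p\hat B^2}\Big)^{1/(2\hat p+1)}, \tag{4.2}$$

read as $+\infty$ if $\hat B=0$. If one of the regressions is singular or a standard error is zero, set $\hat h=\bar b$.

### 4.3 Properties of the algorithm

**Theorem 4.1:** (UNIFORM PROPERTIES OF $\hat h$) *Suppose Assumptions 3.1 and 3.2 hold. Consider any sequence of distributions with windows such that $\eta\to0$ and $t\to\infty$. There are a constant $C$, depending only on $(K,\mathcal Q,\Lambda,x_0)$, numbers $\epsilon_N\to0$, and events of probability at least*

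$$\Phi\big((1-C\eta)\,t-\sqrt{2\log\log N}\big)-o(1) \tag{4.3}$$

*on which:*

*(i)* $\displaystyle\Big|\frac{\hat h}{h_{\rm opt}}-1\Big|\le C\Big(\eta+\frac{\sqrt{\log\log t}}{t}\Big)$;

*(ii)* $R(\hat h)\le1+\epsilon_N$;

*(iii)* $|\hat\tau(\hat h)-\hat\tau(h_{\rm opt})|\le\epsilon_N(Nh_{\rm opt})^{-1/2}$.

If $\liminf t/\sqrt{2\ell}>1$, the probability (4.3) tends to one, however slowly $\eta$ tends to zero. Part (iii) then says that selecting the bandwidth has no first-order effect on the estimate.

The next result shows that the critical strength in (4.3) and the stochastic term in (i) cannot be improved.

**Theorem 4.2:** (SHARPNESS) *Suppose Assumption 3.2 holds, and fix $p\in\mathcal Q$.*

*(i) Let $t_N\to\infty$ with $t_N\le\ell$. Let $\mathcal P_N$ consist of the distributions satisfying Assumption 3.1, each paired with a window of order $p$, tolerance $1/\log N$ and strength at least $t_N$. For every rule $\tilde h$ and every estimator $\tilde\tau$, both*

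$$\inf_{\mathcal P_N}P\big(R(\tilde h)\le t_N\big)\qquad\text{and}\qquad\inf_{\mathcal P_N}P\big((\tilde\tau-\tau)^2\le t_N\,{\rm MSE}^*\big)$$

*are at most $\Phi(t_N-\sqrt{2\ell})+o(1)$. Consequently, for each $\epsilon>0$,*

$$\sup_{\tilde h}\ \inf_{\mathcal P_N}P\big(R(\tilde h)\le1+\epsilon\big)=\Phi\big(t_N-\sqrt{2\log\log N}\big)+o(1), \tag{4.4}$$

*and $\hat h$ attains this value.*

*(ii) Let $t_N\to\infty$ with $t_N\le N^{1/(4p+7)}$. There is a constant $c>0$ with the following property. For every rule $\tilde h$, some sequence of distributions satisfying Assumption 3.1 has windows of order $p$, strength $t\in[t_N,t_N^2]$ and tolerance $\eta\le1/t$, and*

$$P\Big(\Big|\frac{\tilde h}{h_{\rm opt}}-1\Big|>c\,\frac{\sqrt{\log\log t}}t\Big)\to1 .$$

By (3.2), for the edge kernel and $p=2$ the critical strength $\sqrt{2\ell}$ corresponds to the width

$$b=(3\log\log N)^{1/5}\,h_{\rm opt}. \tag{4.5}$$

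The lower bounds use a uniform design and standard normal errors, so they apply even when $f$, $\sigma^2$ and $p$ are known. For $p=2$, the distributions used in part (i) satisfy all of IK's conditions on the distribution. Their regression functions are infinitely differentiable on each side, and each derivative tends to zero uniformly. Fixed bounds on higher derivatives therefore do not move the threshold.

We next specialize to conventional smoothness conditions. Derivatives at zero are one-sided. When $\Delta=0$ and the derivatives below exist, put

$$B_3=\lambda_3\frac{m_+'''(0)+m_-'''(0)}6+\Big(\lambda_3-\lambda_2\frac{\nu_0\nu_3-\nu_1\nu_2}{\nu_0\nu_2-\nu_1^2}\Big)\frac{m_-''(0)f'(0)}{f(0)} .$$

This is the third-order bias constant of Arai and Ichimura (2018) for equal bandwidths.

**Theorem 4.3:** (SMOOTH REGRESSION FUNCTIONS) *Suppose Assumptions 3.1 and 3.2 hold. In (i)–(iii), let $P$ be fixed, let $m$ be twice continuously differentiable on each side up to the cutoff, and define $R$ with $b=\bar b$.*

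*(i) If $\Delta\ne0$, then $\hat h/h_{\rm opt}\to_p1$, $R(\hat h)\to_p1$, and $\hat\tau(\hat h)-\tau=O_p(N^{-2/5})$.*

*(ii) Suppose $\Delta=0$, $m$ has three continuous derivatives on each side up to the cutoff, and $f$ is differentiable at zero. Then $\hat\tau(\hat h)-\tau=O_p(\ell N^{-3/7})$. If also $B_3\neq0$, then $\hat h/h_{\rm opt}\to_p1$, $R(\hat h)\to_p1$, and $\hat\tau(\hat h)-\tau=O_p(N^{-3/7})$. Here $h_{\rm opt}$ is given by (3.1) with $p=3$ and $B=B_3$.*

*(iii) Whatever the value of $\Delta$, $\hat\tau(\hat h)-\tau=O_p(\ell N^{-2/5})$.*

*(iv) Let $P$ vary with $N$. On $[-x_0,x_0]$, suppose that $f$ is $\Lambda$-Lipschitz and that, on each side, $\sigma^2$ is $\Lambda$-Lipschitz and the first three derivatives of $m$ are bounded by $\Lambda$. Put $b=(\ell/N)^{1/7}$. If $|\Delta|/b\to\infty$, then $\hat h/h_{\rm opt}-1=O_p(b/|\Delta|)$ and $R(\hat h)\to_p1$.*

### 4.4 Comparison with the IK bandwidth

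Part (i) of Theorem 4.3 gives the conclusions of IK's Theorem 4.1(ii)–(iv) without a third derivative. It compares with every bandwidth up to $\bar b$. Part (iii) improves on their rate $N^{-12/35}$. Part (iv) adds a rate for the bandwidth and allows $\Delta$ to vanish with $N$.

When $\Delta=0$, Arai and Ichimura (2018) show that the IK bandwidth is of order $N^{-1/7}$, with a constant that is generally not optimal. Part (ii) obtains the optimal constant when $B_3\neq0$. When $\Delta=B_3=0$ we make no general claim of optimality. Our bound in that case is a factor $\ell$ above the $N^{-3/7}$ guaranteed by a bandwidth of order $N^{-1/7}$.

## 5 Extension: Strength That Depends on the Width

The class in Theorem 4.2 requires the same strength at every width. A rule could instead favor some widths at the expense of others, as a fixed pilot bandwidth does. The following result describes which trade-offs are possible.

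Fix $p\in\mathcal Q$, and consider the widths $b_j=2^{-j}\bar b\ge N^{-1/4}$, $j\ge0$. Assign to each a number $t_j=t_{N,j}\in(0,\infty]$, with $\min_jt_j\to\infty$. Let $\mathcal C_N$ consist of the distributions satisfying Assumption 3.1, each paired with a window of order $p$, tolerance $1/\log N$, width $b_j$ and strength at least $t_j$, for some $j$.

**Theorem 5.1:** (A SERIES CRITERION) *Under Assumption 3.2, the following are equivalent.*

*(a) Some rule satisfies $\sup_{\mathcal C_N}P(R(\tilde h)>1+\epsilon)\to0$ for every $\epsilon>0$.*

*(b) Some rule satisfies $\sup_{\mathcal C_N}P(R(\tilde h)>C)\to0$ for some constant $C$.*

*(c) For every fixed $y>0$, $\sum_j\exp\{-(t_j-y)^2/2\}\to0$.*

There are of order $\log N$ widths. When the $t_j$ have a common value $t$, condition (c) therefore reduces to $t-\sqrt{2\ell}\to\infty$. When only one $t_j$ is finite, (c) always holds. The iterated logarithm is thus the cost of not knowing the width.

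## 6 An Illustration

Let $X_i$ be uniform on $[-1,1]$, let the errors be standard normal, and let

$$m(x)=m_0(x)+\tfrac12N^{-1/4}x^2\,\mathbf 1_{x>0}.$$

Here $m_0$ is a fixed smooth function that vanishes on $[-1/2,1/2]$ and has a nonzero cubic coefficient in IK's global pilot regression. Then $h_{\rm opt}$ is of order $N^{-1/10}$. There is a window of width $\bar b$ whose strength is of order $N^{1/4}(\log N)^{-5/2}$. By Theorem 4.1, $R(\hat h)\to_p1$.

IK's pilot bandwidths for the second derivatives are of order $N^{-1/7}$, so their regularization terms are of order $N^{-2/7}$. These terms cap the selected bandwidth at a multiple of $N^{-1/7}$. Its mean squared error is therefore at least of order $N^{-6/7}$, whereas ${\rm MSE}^*$ is of order $N^{-9/10}$. The regret of the IK rule diverges at least as fast as $N^{3/70}$, although $\Delta\neq0$ for every $N$.

## 7 Conclusion

On the classes studied here, the infeasible bandwidth has no regret once the strength of the window diverges. A feasible bandwidth can match it uniformly only when that strength passes $\sqrt{2\log\log N}$, and the proposed rule attains this boundary. The results are asymptotic in $\log\log N$. The constants in the algorithm, other than the leading critical value, were chosen for the proofs, and we have not studied its finite-sample performance.

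## Appendix

Statements are for large $N$. The positive constants $c$ and $C$ depend only on $(K,\mathcal Q,\Lambda,x_0)$ and on constants in the hypotheses at hand. We write $\asymp$ for equality up to such constants, and "w.h.p." for "with probability tending to one". Put

$$s(h)=(Nh)^{-1/2},\qquad \mathcal H=[N^{-1/2}/4,\,x_0],\qquad\varepsilon_i=Y_i-m(X_i).$$

We use Bernstein's inequality and three other classical bounds (Petrov, 1995). Let $U_j$ be the partial sums of independent centered variables $\xi_1,\dots,\xi_n$, and let $V={\rm Var}(U_n)$. The bounds are:

- the Berry–Esseen bound, $\sup_x|P(U_n\le x\sqrt V)-\Phi(x)|\le CV^{-3/2}\sum_i\mathbb E|\xi_i|^3$;
- Kolmogorov's inequality, $P(\max_j|U_j|\ge x)\le V/x^2$;
- the Lévy-type inequality, $P(\max_j|U_j|\ge x)\le2P(|U_n|\ge x-\sqrt{2V})$.

**Population counterparts.** Let $S(h)$ denote $\hat\tau(h)$ or $A_q(h)$. On side $\pm$ its weights are

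$$w_i=\pm\frac{e'\hat G_\pm^{-1}r(u_i)L(u_i)}{Nh},\qquad\hat G_\pm=\frac1{Nh}\sum_{\pm X_i>0}L(u_i)r(u_i)r(u_i)' .$$

For $\hat\tau$, $L=K$, $r(u)=(1,u)'$ and $e=(1,0)'$. For $A_q$, $L=\mathbf 1_{[0,1]}$, $r(u)=(1,u,u^q)'$ and $e=(0,0,1)'$. Define

$$G_\pm=\int_0^1L(u)r(u)r(u)'f(\pm hu)\,du,\qquad\omega_\pm(u)=e'G_\pm^{-1}r(u)L(u)f(\pm hu),$$

$$\bar S(h)=\int_0^1\omega_+(u)m(hu)\,du-\int_0^1\omega_-(u)m(-hu)\,du .$$

When $f$ is constant, both $\omega_\pm$ equal a function $\omega$, which is $K^*$ for $\hat\tau$ and $\psi_q/J_q$ for $A_q$. The eigenvalues of $G_\pm$ lie in $[c,C]$. Hence $|\omega_\pm|\le C$ and $|\omega_+-\omega_-|\le C\alpha(h)$. Under condition (a) of Definition 3.1, also $|\omega_\pm-\omega|\le C\eta$ for $h\le b$.

Write $M_0(h)=\bar S(h)-\tau$ when $S=\hat\tau$, and $M_q(h)=\bar S(h)$ when $S=A_q$. Since $\int\omega_\pm r=e$, each of these quantities equals

$$\int_0^1\omega_+(u)\{g(hu)-\tau-\beta hu\}\,du+\int_0^1(\omega_+-\omega_-)(u)\{m(-hu)-a_0-a_1hu\}\,du \tag{A.1}$$

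for arbitrary $\beta,a_0,a_1$. In particular, Assumption 3.1 gives $|M_0(h)|\le Ch$. If $P$ has a window, then for $h\le b$,

$$M_0(h)=Bh^p(1+O(\eta)),\qquad\max_{q\in\mathcal Q}|M_q(h)|\le C|B|h^p, \tag{A.2}$$

$$M_p(h)=\kappa h^p(1+O(\eta)). \tag{A.3}$$

Finally, put $Z(h)=S(h)-\mathbb E[S(h)\mid\mathbf X]$ and ${\rm sd}(h)^2={\rm Var}(S(h)\mid\mathbf X)$.

**Lemma A.1:** (THE DESIGN) *There is an event $\mathcal D$, determined by $\mathbf X$ and $f$, with $P(\mathcal D)\to1$, on which the following hold for all $h\in\mathcal H$.*

*(i) The number of units within $h$ of the cutoff on each side is $\asymp Nh$. Moreover, $\hat G_\pm=G_\pm+O(s(h)\sqrt{\log N})$, $\max_i|w_i|\le C/(Nh)$, and ${\rm sd}(h)\asymp s(h)$.*

*(ii) If $h\le\bar b$, then $\mathbb E[S(h)\mid\mathbf X]=\bar S(h)+O(s(h)/\sqrt{\log N})$.*

*(iii) Under condition (a), if $h\le b$, then ${\rm sd}(h)^2=v\,s(h)^2\big(\int\omega^2\big)\{1+O(\eta+s(h)\sqrt{\log N})\}$.*

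*(iv) ${\rm MSE}(h')\ge c\,s(h)^2$ for every $0<h'\le h$.*

**Proof:** Let $N_\pm(x)$ count the units with $0<\pm X_i\le x$. Apply Bernstein's inequality at $x_0$ and at the multiples of $1/N$, and interpolate by monotonicity. W.h.p.,

$$|N_\pm(x)-\mathbb EN_\pm(x)|\le C\big(\sqrt{Nx\log N}+\log N\big)\quad\text{for all }x\le x_0 .$$

Call this event $\mathcal D$. On $\mathcal D$, integration by parts gives, for Lipschitz $\phi$ on $[0,1]$ and $h\in\mathcal H$,

$$\Big|\frac1{Nh}\sum_{0<\pm X_i\le h}\phi(u_i)-\int_0^1\phi(u)f(\pm hu)\,du\Big|\le C\|\phi\|\,s(h)\sqrt{\log N}, \tag{A.4}$$

where $\|\phi\|=\sup|\phi|+\int|\phi'|$.

This proves (i), except for the lower bound on ${\rm sd}$. On the right side, $\sum w_i=1$ for $\hat\tau$ and $\sum w_iu_i^q=1$ for $A_q$. By Cauchy–Schwarz, $\sum w_i^2\ge1/N_+(h)$ at every bandwidth up to $h$ at which the statistic is defined. This gives the lower bound and (iv).

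For (ii), the sample and population fits both reproduce constants, so we may subtract $\mu_\pm$ from $m$. The components of $\phi(u)=L(u)r(u)\{m(\pm hu)-\mu_\pm\}$ have norm $O(h)$. By (A.4) and (i), the error is $O(h\,s(h)\sqrt{\log N})$, and $h\le1/\log N$.

For (iii), replace $\sigma^2(X_i)$ by $\sigma^2_\pm+O(\eta)$, apply (A.4) to $L^2rr'$, and replace $f$ by $f(0)+O(\eta)$. □

**Lemma A.2:** (THE NOISE)

*(i) On $\mathcal D$, for $h\in\mathcal H$, $\sup_x|P(Z(h)\le x\,{\rm sd}(h)\mid\mathbf X)-\Phi(x)|\le CN^{-1/4}$.*

*(ii) W.h.p., $|Z(h)|\le C\sqrt\ell\,s(h)$ for all $h\in\mathcal H$.*

*(iii) W.h.p., $\widehat{\rm se}(S(h))/{\rm sd}(h)=1+O(h+s(h)\log N)$ for all $h=2^{-j/k}\bar b\in\mathcal H$, $j\ge0$. In particular, this ratio is $1+O(1/\log N)$.*

*(iv) Let $S=\hat\tau$, and let condition (a) hold with $\eta\to0$. For nonrandom $h_0\in[N^{-1/2},b/2]$ and $\delta\to0$,*

$$\sup_{|h/h_0-1|\le\delta}|Z(h)-Z(h_0)|=o_p(s(h_0)).$$

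**Proof:** Condition on a design in $\mathcal D$. Part (i) is the Berry–Esseen bound, because $\sum|w_i|^3/{\rm sd}(h)^3\le Cs(h)$.

For (ii), order the units on one side by $|X_i|$, and let $U_j$ be the partial sums of their errors. For $h\in[H/2,H]\subset\mathcal H$, the weight function has supremum and total variation $O(1/(NH))$. Summation by parts bounds this side's contribution to $|Z(h)|$ by $C(NH)^{-1}\max_{j\le N_\pm(H)}|U_j|$. By the Lévy-type and Berry–Esseen inequalities, for large $C$ the maximum exceeds $C\sqrt{\ell NH}$ with probability $O(e^{-2\ell}+N^{-1/4})$. It takes only $O(e^\ell)$ such intervals to cover $\mathcal H$.

For (iii), fix $h$. By Chebyshev's inequality, outside an event of probability $C/\log^2N$,

$$\sum_iw_i^2\varepsilon_i^2={\rm sd}(h)^2\{1+O(s(h)\log N)\},$$

and the mean error within $h$ on each side is $O(s(h)\log N)$. Then $Y_i-\bar Y_i(h)=\varepsilon_i+O(h+s(h)\log N)$ for these units. The triangle inequality for the norm $(\sum w_i^2x_i^2)^{1/2}$ gives the claim at $h$. There are $O(\ell\log N)$ values of $h$, so a union bound applies.

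For (iv), write $Nh_0$ times the weight at bandwidth $h$, on one side, as $W_h(|X_i|/h_0)$. In the stated range, $\hat G_\pm-f(0)\int Krr'\to0$ uniformly. Also $K'$ is uniformly continuous on $[0,1]$. Thus $W_h-W_{h_0}$ has supremum and variation $o(1)$ on $[0,1-\delta]$, uniformly in $h$. On $(1-\delta,1+\delta]$ these quantities are $O(1)$, and that interval contains $o(Nh_0)$ units. Apply summation by parts and Kolmogorov's inequality to each interval separately. □

Each union bound below has $O(\log^2N)$ terms, so the errors from Lemma A.2(i) sum to $o(1)$. One such bound is used twice. For nonrandom $h_0$, the interval $[h_0/\ell,\ell h_0]$ contains $O(\ell\log\ell)$ grid points. Hence w.h.p.

$$|Z(h)|\le\ell^{1/4}{\rm sd}(h)\quad\text{at all grid points in }[h_0/\ell,\ell h_0]. \tag{A.5}$$

**Lemma A.3:** (NO EARLY SIGNAL) *Let $p\in\mathcal Q$, $h_0>0$ and $b\le\bar b$ be nonrandom, and put $\theta(h)=(h/h_0)^{p+1/2}$. Suppose $|M_0(h)|+\max_q|M_q(h)|\le C\theta(h)s(h)$ for $h\le b$. Then w.h.p. no grid point $h\le b$ with $\theta(h)\le\ell^{1/3}$ signals.*

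**Proof:** By Lemmas A.1 and A.2, w.h.p. at all such points,

$$|T_q(h)|\le\Big(1+\frac C{\log N}\Big)\Big(\frac{|Z(h)|}{{\rm sd}(h)}+C\theta(h)+\frac C{\sqrt{\log N}}\Big).$$

The grid has $O(\ell e^\ell)$ points. The probability that $|Z|/{\rm sd}$ exceeds $\sqrt{2\ell}+\ell^{-1/4}/2$ at any of them is at most $C\ell\exp(-\ell^{1/4}/\sqrt2)+o(1)$, which tends to zero.

If $h\le h_0/\ell$, then $\theta(h)\le\ell^{-3/2}$, so the first inequality in (4.1) fails. The remaining points lie in $[h_0/\ell,\ell h_0]$. There (A.5) gives $|T_q(h)|=O(\ell^{1/3})$, so the inequality fails again.

By Lemmas A.1(ii) and A.2(ii), the supremum in (4.1) is $O(\sqrt\ell\,s(h))$ at all the points considered. This is less than $\ell\,\hat s(h)$. □

**Lemma A.4:** (BEHAVIOR AFTER A SIGNAL) *Let $p\in\mathcal Q$, $B\ne0$, $b\le\bar b$, and $\max(b,N^{-1/4})\le\eta\to0$. Suppose that condition (a) and (A.2) hold, and that $b/h_{\rm opt}\to\infty$, with $h_{\rm opt}$ as in (3.1). Put $\theta(h)=(h/h_{\rm opt})^{p+1/2}$. Let $\mathcal F$ be the event that some grid point $h\le b$ signals. Then:*

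*(i) The conclusions of Lemma 3.1 hold on $\mathcal D$.*

*(ii) If $\theta(b)/\ell\to\infty$, then $P(\mathcal F)\to1$.*

*(iii) Outside an event of probability $o(1)$, $\mathcal F$ implies conclusions (i)–(iii) of Theorem 4.1, with $\theta(b)$ in place of $t$.*

**Proof:** By (3.1), $|B|h^p\asymp\theta(h)s(h)$. Since $|M_0(h_{\rm opt})|\le Ch_{\rm opt}$, it follows that $s(h_{\rm opt})\le Ch_{\rm opt}$. Therefore

$$h_{\rm opt}\ge cN^{-1/3},\qquad s(h)\log N\le\eta\quad\text{for }h\ge h_{\rm opt}. \tag{A.6}$$

*Mean squared error.* On $\mathcal D$, uniformly over $h\in\mathcal H$ with $h\le b$,

$$\mathbb E[\hat\tau(h)\mid\mathbf X]-\tau=Bh^p(1+O(\eta))+o(s(h)). \tag{A.7}$$

Together with Lemma A.1(iii), this gives ${\rm MSE}=(1+o(1)){\rm AMSE}$ on that range. For smaller bandwidths, ${\rm MSE}\ge cN^{-1/2}$ by Lemma A.1(iv), while ${\rm AMSE}(h_{\rm opt})\le CN^{-2/3}$ by (A.6). This proves (i).

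*Location of $\hat b$.* By (A.7) and Lemma A.2(ii), w.h.p. $|D(h)|\ge(c\theta(h)-C\sqrt\ell)s(h)$ at all grid points $h\le b$. Such a point therefore signals whenever $\theta(h)\ge C'\ell$, for a large constant $C'$. This proves (ii).

From now on, work on $\mathcal F$ and on the high-probability events as they are invoked. The last observation and Lemma A.3 give $\ell^{1/3}<\theta(\hat b)\le C\ell$. Hence

$$\ell^{c}\le\hat b/h_{\rm opt}\le C\ell^{2/3}. \tag{A.8}$$

*The order.* The points $\hat b$, $\hat b/2$ and $\hat b/4$ are grid points covered by (A.5) with $h_0=h_{\rm opt}$. At these points $\theta\ge c\ell^{1/3}$. By (A.7),

$$D(h)=(1-2^{-p})Bh^p(1+o(1))\quad\text{for }h=\hat b,\ \hat b/2 .$$

Since $\mathcal Q$ is finite, $\hat p=p$.

*The coefficient.* Number the points $2^{-i}\bar b$ in $[h_{\rm opt},\bar b]$ in increasing order by $n=1,2,\dots$ The point $d_j$ has number $n_j=n_0+j$, where $n_0\asymp\log\ell$ by (A.8). Thus, uniformly in $j$,

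$$\log n_j=(1+o(1))\log(j+2+\log\ell),\qquad n_j\asymp\log\theta(d_j).$$

Because $\sum n^{-2}<\infty$, Lemma A.2(i) shows that w.h.p. $|Z|\le2\sqrt{\log n}\,{\rm sd}$ at every point with number $n\ge c\log\ell$.

Let $\hat B_j$ be the center of $I_j$, and let $\zeta_j|B|$ be its half-length. For $d_j\le b$, Lemma A.1(iii) gives ${\rm sd}(d_j/2)=(\sqrt2+o(1))\,{\rm sd}(d_j)$. Since $2(1+\sqrt2)<5$, equation (A.7) and Lemma A.2(iii) yield, for a constant $C_0$,

$$|\hat B_j/B-1|\le C_0\eta+\tfrac56\zeta_j,\qquad\zeta_j\asymp\frac{\sqrt{\log\log\theta(d_j)}}{\theta(d_j)} .$$

So $B\in I_j$ whenever $d_j\le b$ and $\zeta_j\ge6C_0\eta$.

Let $i$ be the first index for which $2^id_0>b$ or $\zeta_i<6C_0\eta$. If $i=0$, the second alternative holds, and $\hat B\in I_0$ gives $|\hat B/B-1|\le C\eta$. If $i\ge1$, then $I_0,\dots,I_{i-1}$ all contain $B$. Hence $\hat B\in I_{i-1}$ and $|\hat B/B-1|\le2\zeta_{i-1}$. In this case either $d_{i-1}>b/2$, or $\zeta_{i-1}\le C\zeta_i\le C\eta$. In all cases,

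$$|\hat B/B-1|\le C\delta,\qquad\delta=\eta+\frac{\sqrt{\log\log\theta(b)}}{\theta(b)}\to0 .$$

*The bandwidth.* Lemmas A.1(iii) and A.2(iii), with (A.6) and $\hat b\le b\le\eta$, give $\hat b\,\hat s(\hat b)^2=C_2vN^{-1}(1+O(\eta))$. So (4.2) equals $h_{\rm opt}(1+O(\delta))$. By (A.8), the truncation in Step 3 does not bind. This is conclusion (i) of Theorem 4.1. Conclusion (ii) follows from part (i) of the present lemma. Conclusion (iii) follows from (A.7) and Lemma A.2(iv). □

**Proof of Lemma 3.1 and Theorem 4.1:** A window implies (A.2), and $\theta(b)\asymp t$ by (3.2). Lemma A.4 therefore applies. It remains to bound $P(\mathcal F)$.

Let $b'$ be the largest grid point not exceeding $b$, so that $b'/b=1+O(1/\ell)$. By (A.3), (A.6) and Lemma A.1, on $\mathcal D$,

$$\frac{|\mathbb E[A_p(b')\mid\mathbf X]|}{{\rm sd}(b')}=t\{1+O(\eta+1/\ell)\}+o(1).$$

By Lemma A.2(iii), w.h.p. $b'$ signals once $|A_p(b')|/{\rm sd}(b')$ exceeds a nonrandom number of the form $\sqrt{2\ell}+o(1)$. Lemma A.2(i) gives

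$$P(\mathcal F)\ge\Phi\big((1-C\eta-C/\ell)t-\sqrt{2\ell}\big)-o(1).$$

If $t\le\ell^{3/4}$, then $t/\ell=o(1)$. If $t>\ell^{3/4}$, the right side is $1-o(1)$. In either case (4.3) follows. □

**Proof of Theorem 4.3:** Constants in parts (i)–(iii) may depend on $P$.

For (i), $\rho(x)=O(x^2)$ and $\alpha(x)\to0$. By Taylor's theorem there is a window with $p=2$, $\kappa=\Delta/2$, $b=\bar b$ and $\eta\to0$. Its strength is of order $N^{1/2}(\log N)^{-5/2}$. Apply Theorem 4.1 and Lemma 3.1.

For (iv), the left sides of conditions (b) and (c) are $O(x^3)$. There is thus a window of order 2 and width $b$, with $\eta=Cb/|\Delta|$ and $t\asymp\sqrt\ell\,|\Delta|/b$. Then $t/\sqrt\ell\to\infty$ and $\sqrt{\log\log t}/t\le Cb/|\Delta|$. Apply Theorem 4.1.

For (ii), $\alpha(h)=O(h)$, so (A.1) shows that $M_0$ and all $M_q$ are $O(h^3)$. To find the leading term of $M_0$, put

$$\gamma=\frac{\nu_0\nu_3-\nu_1\nu_2}{\nu_0\nu_2-\nu_1^2}.$$

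The residual of $u^2$ from its $K$-weighted least squares line is $u^2-\lambda_2-\gamma u$. It is orthogonal to $r$ under $K$. Since $f(\pm hu)=f(0)\pm f'(0)hu+o(h)$,

$$\int_0^1\omega_\pm(u)u^2du=\lambda_2\pm h\frac{f'(0)}{f(0)}\int_0^1K^*(u)\,u\,(u^2-\lambda_2-\gamma u)\,du+o(h).$$

The last integral is $\lambda_3-\gamma\lambda_2$. Substituting in (A.1) gives $M_0(h)=B_3h^3+o(h^3)$. If $B_3\neq0$, Lemma A.4 applies with $p=3$ and $b=\bar b$. Its part (ii) gives $P(\mathcal F)\to1$, and the conclusions for $B_3\ne0$ follow.

It remains to prove the two bounds that contain a factor $\ell$. By (A.1), $M_0$ and all $M_q$ are $O(h^p)$, with $p=2$ in (iii) and $p=3$ in (ii). Put $h_0=N^{-1/(2p+1)}$. By Lemma A.3, w.h.p. $\hat b>h_0$, so that $\hat h\ge h_0/(2k)$. By Lemmas A.1(ii) and A.2(ii), w.h.p.

$$|\hat\tau(h)-\tau|\le C\ell\,s(h_0)\quad\text{for all }h\in[h_0/(2k),h_0].$$

This settles the case $\hat h\le h_0$.

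If $\hat h>h_0$, let $b'$ be the smallest grid point with $b'\ge\hat h$. Step 3 ensures $b'<\hat b$, so none of the points $2^{-i}b'>h_0$, $i\ge0$, signals. Pass from $\hat h$ to $b'$, and then halve until reaching $(h_0/2,h_0]$. By (4.1), the total change in $\hat\tau$ is at most $C\ell\sum_is(2^{-i}b')\le C\ell\,s(h_0)$, where the sum is over those points. Finally, $s(h_0)=N^{-p/(2p+1)}$. □

**Distributions for the lower bounds.** For a function $g$ on $(0,1]$, define $P_g$ as follows. The variable $X_i$ is uniform on $[-1,1]$, the error is independent standard normal, and $m(x)={\rm sign}(x)\,g(|x|)/2$. Then $g$ is the gap function, $v=4$, and $\alpha\equiv0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put

$$g_{b,z}(x)=\frac{2z}{\sqrt{J_pNb}}\;\psi_p(x/b)\,\chi\big(\ell^2(x/b-1)\big).$$

On $(0,b]$ this is exactly a linear function plus a positive multiple of $x^p$. The strength corresponding to that multiple is $z$.

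**Lemma A.5:** (CHANGE OF MEASURE) *Let $1\le z\le\ell$ and $N^{-1/2}\le b\le\bar b$. Uniformly over these values, over $g$, over events $\mathcal E$ and over $y>0$,*

$$P_{g+g_{b,z}}(\mathcal E)\le e^{y^2/2}P_g(\mathcal E)+\Phi(z-y)+o(1). \tag{A.9}$$

*If $\mathcal E_1,\dots,\mathcal E_n$ are disjoint, $n\to\infty$, and $b_1,\dots,b_n$ lie in the same range, then*

$$\frac1n\sum_{j=1}^nP_{g+g_{b_j,z}}(\mathcal E_j)\le\Phi\big(z-\sqrt{2\log n}\big)+o(1). \tag{A.10}$$

**Proof:** Put $Q=\sum_ig_{b,z}(|X_i|)^2/4$. Then

$$\mathbb EQ=z^2(1+O(\ell^{-2})),\qquad{\rm Var}(Q)\le\|g_{b,z}\|_\infty^2\,\mathbb EQ=o(\mathbb EQ).$$

Since $|\sqrt Q-\sqrt{\mathbb EQ}|\le|Q-\mathbb EQ|/\sqrt{\mathbb EQ}$, we have $\mathbb E|\sqrt Q-z|\to0$.

Under $P_{g+g_{b,z}}$ and given $\mathbf X$, the log likelihood ratio against $P_g$ is normal with mean $Q/2$ and variance $Q$. For $Q>0$, it exceeds $y^2/2$ with conditional probability

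$$\Phi\Big(\frac{Q-y^2}{2\sqrt Q}\Big)\le\Phi(\sqrt Q-y).$$

For $Q=0$ this probability is zero. Splitting $\mathcal E$ according to whether the log likelihood ratio exceeds $y^2/2$ gives (A.9).

For (A.10), take $y^2=2\log n-2\log\log n$, so that $y=\sqrt{2\log n}-o(1)$. Average (A.9) over $j$ and use $\sum_jP_g(\mathcal E_j)\le1$. □

**Lemma A.6:** (LOCATION OF GOOD BANDWIDTHS) *Let $N^{-1/4}\le b\le\bar b$, $z\le\ell$ and $z\to\infty$. Then $P_{g_{b,z}}$ satisfies Assumption 3.1. It has a window of order $p$, width $b$, tolerance $1/\log N$ and strength $z$. On $\mathcal D$,*

$$z\,{\rm MSE}^*=o(\tau^2),\qquad\{h\in(0,1]:R(h)\le z\}\subset[b/z^2,\,bz).$$

**Proof:** The function $g_{b,z}$ and its derivative are $O(\ell^3N^{-1/8})$. So Assumption 3.1 holds even with $x_0=1$ and $\Lambda=5$, and we use Lemma A.1 with these values. The window is immediate from the construction.

Since $\psi_p(0)>0$, both $\tau$ and $\|m\|_\infty$ are $\asymp z\,s(b)$. By Lemma A.4(i) and (3.2),

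$${\rm MSE}^*\asymp s(h_{\rm opt})^2\asymp z^{2/(2p+1)}s(b)^2\le Cz^{-4/3}\tau^2 .$$

This gives the first claim.

If $h<b/z^2$, Lemma A.1(iv) gives ${\rm MSE}(h)\ge cz^2s(b)^2\ge c\tau^2$. Now let $bz\le h\le1$. Only $O(Nb)$ units have $m(X_i)\neq0$, and each has weight $O(1/(Nh))$. Thus $|\mathbb E[\hat\tau(h)\mid\mathbf X]|\le C\tau/z$, and again ${\rm MSE}(h)\ge c\tau^2$. In both cases $R(h)\ge cz^{4/3}>z$. □

**Proof of Theorem 4.2:** For (i), take $n=\lfloor\log N/\ell^2\rfloor$ and $b_j=\bar b\,\ell^{-3j}$, $j=1,\dots,n$. Then $b_n=N^{-o(1)}$ and $\sqrt{2\log n}=\sqrt{2\ell}-o(1)$. Let $P_j$ have gap $g_{b_j,t_N}$ and jump $\tau_j$. By Lemma A.6, $P_j\in\mathcal P_N$.

Under $P_j$ and on $\mathcal D$, the event $R(\tilde h)\le t_N$ implies $b_j/\ell^2\le\tilde h<b_j\ell$. These $n$ events are disjoint. Likewise, $(\tilde\tau-\tau_j)^2\le t_N{\rm MSE}^*$ implies $|\tilde\tau/\tau_j-1|\le1/2$. These events are also disjoint, because $\tau_{j+1}/\tau_j=\ell^{3/2}$. Applying (A.10) with $g=0$ gives both bounds.

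Equation (4.4) now follows from Theorem 4.1, since $t_N/\log N\to0$. For $p=2$, each derivative of $g_{b_j,t_N}$ is bounded by $N^{-1/2+o(1)}$, which justifies the remark after (4.5).

For (ii), put $g_0(x)=x^p/p$, $n=\lfloor\log_2t_N\rfloor-1$ and $z=\sqrt{\log n}$. For $j=1,\dots,n$, choose $b_j$ so that $g_0$ has strength $2^jt_N$ at width $b_j$. The bound on $t_N$ gives

$$N^{-1/2}\le b_j\le C(t_N^4/N)^{1/(2p+1)}\le\min(\bar b,t_N^{-2}),\qquad N^{-1/4}\le t_N^{-2}.$$

Let $P_j$ have gap $g_0+g_{b_j,z}$, and put $\delta_j=z/(2^jt_N)$. The added term and its derivative are $O(\ell^2b_j^{p-1})=o(1)$, so Assumption 3.1 holds.

The distribution $P_j$ has a window of width $b_j$ and coefficient $(1+\delta_j)/p$. Its strength is $t=2^jt_N+z\in[t_N,t_N^2]$, and its tolerance is $\max(b_j,N^{-1/4})\le1/t$. Its optimal bandwidth $h_j$ is $(1+\delta_j)^{-2/(2p+1)}$ times a number that does not depend on $j$.

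Since $\delta_1\to0$ and $\delta_{j+1}=\delta_j/2$, the events $\{|\tilde h/h_j-1|\le c\delta_j\}$ are disjoint for a small constant $c$. By (A.10), their average probability under the respective $P_j$ is at most $\Phi((1-\sqrt2)z)+o(1)$, which tends to zero. Finally, $\delta_j\asymp\sqrt{\log\log t}/t$ uniformly in $j$. □

**Proof of Theorem 5.1:** Clearly (a) implies (b).

*(b) implies (c).* Indices with $t_j>\ell$ contribute at most $C\log N\exp\{-(\ell-y)^2/2\}=o(1)$ to the sum, so we discard them. For the other indices, let $P_j$ have gap $g_{b_j,t_j}$, and let

$$\mathcal E_j=\{b_j/t_j^2\le\tilde h<b_jt_j\}.$$

By (b) and Lemma A.6, $\min_jP_j(\mathcal E_j)\to1$. Let $P_0$ have gap zero. Applying (A.9) with $t_j-y-1$ in place of $y$ gives

$$P_0(\mathcal E_j)\ge\{1-\Phi(y+1)-o(1)\}\exp\{-(t_j-y-1)^2/2\}.$$

On $\mathcal E_j$ we have $1/t_j\le\min(\tilde h/b_j,\,b_j/\tilde h)^{1/2}$. The $b_j$ are geometric, so $\sum_j\mathbf 1_{\mathcal E_j}/t_j\le C$. Taking expectations under $P_0$,

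$$\sum_jt_j^{-1}\exp\{-(t_j-y-1)^2/2\}=O(1).$$

The $j$th term in (c) is the $j$th term here multiplied by $t_j\exp(-t_j+y+1/2)$. This factor tends to zero uniformly in $j$, so (c) holds.

*(c) implies (a).* Replace $t_j$ by $\min(t_j,\ell)$. This enlarges $\mathcal C_N$ and preserves (c). Choose $y_N\to\infty$ slowly enough that $2y_N\le\min_jt_j$ and $\sum_j\exp\{-(t_j-2y_N)^2/2\}\to0$.

Let $\check b$ be the smallest $b_j$ with $|T_p(b_j)|>t_j-y_N$, and put $\check B=\lambda_pA_p(\check b)/\check b^p$. Define $\tilde h$ by (4.2), with $(\check b,p,\check B)$ in place of $(\hat b,\hat p,\hat B)$. If this does not define a number in $(0,1]$, set $\tilde h=\bar b$.

Take any sequence in $\mathcal C_N$, with width $b=b_i$ and strength $t\ge t_i$. Put $t(h)=t\,(h/b)^{p+1/2}$, and let $\xi_j=Z(b_j)/{\rm sd}(b_j)$ for $S=A_p$. By (A.3) and Lemma A.1, on $\mathcal D$ and for $b_j\le b$,

$$A_p(b_j)/{\rm sd}(b_j)={\rm sign}(\kappa)\,t(b_j)\{1+O(1/\log N)\}+\xi_j+o(1).$$

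By Lemma A.2(iii), w.h.p. $T_p(b_j)$ differs from this by a factor $1+O(1/\log N)$. The following also hold w.h.p.:

1. $|\xi_i|\le y_N/2$, by Chebyshev's inequality;
2. $|\xi_j|\le t_j-2y_N$ for all $j$, by Lemma A.2(i) and the choice of $y_N$;
3. $|\xi_j|\le t(b_j)^{1/2}$ for all $j$ with $t(b_j)\ge y_N/2$, by Chebyshev's inequality and a geometric sum.

Recall that every $t_j\le\ell$. The first property gives $\check b\le b$. The second then gives $t(\check b)\ge y_N/2$. The third gives $\check B/B\to1$. Also $\check b\,\hat s(\check b)^2=C_2vN^{-1}(1+o(1))$, by Lemmas A.1(iii) and A.2(iii). Hence $\tilde h/h_{\rm opt}\to_p1$, and Lemma 3.1 gives (a). □

## References

ARAI, Y., AND H. ICHIMURA (2018), "Simultaneous Selection of Optimal Bandwidths for the Sharp Regression Discontinuity Estimator," *Quantitative Economics*, 9, 441–482.

ARMSTRONG, T. (2015), "Adaptive Testing on a Regression Function at a Point," *Annals of Statistics*, 43, 2086–2101.

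ARMSTRONG, T., AND M. KOLESÁR (2020), "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics*, 11, 1–39.

BOUCHERON, S., AND M. THOMAS (2015), "Tail Index Estimation, Concentration and Adaptivity," *Electronic Journal of Statistics*, 9, 2751–2792.

CALONICO, S., M. CATTANEO, AND M. FARRELL (2020), "Optimal Bandwidth Choice for Robust Bias-Corrected Inference in Regression Discontinuity Designs," *Econometrics Journal*, 23, 192–210.

CALONICO, S., M. CATTANEO, AND R. TITIUNIK (2014), "Robust Nonparametric Confidence Intervals for Regression-Discontinuity Designs," *Econometrica*, 82, 2295–2326.

CARPENTIER, A., AND A. KIM (2015), "Adaptive and Minimax Optimal Estimation of the Tail Coefficient," *Statistica Sinica*, 25, 1133–1144.

DARLING, D., AND P. ERDŐS (1956), "A Limit Theorem for the Maximum of Normalized Sums of Independent Random Variables," *Duke Mathematical Journal*, 23, 143–155.

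DREES, H., AND E. KAUFMANN (1998), "Selecting the Optimal Sample Fraction in Univariate Extreme Value Estimation," *Stochastic Processes and their Applications*, 75, 149–172.

GHOSH, A., G. IMBENS, AND S. WAGER (2026), "PLRD: Partially Linear Regression Discontinuity Inference," arXiv:2503.09907.

GOLDENSHLUGER, A., AND A. NEMIROVSKI (1997), "On Spatially Adaptive Estimation of Nonparametric Regression," *Mathematical Methods of Statistics*, 6, 135–170.

HAHN, J., P. TODD, AND W. VAN DER KLAAUW (2001), "Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design," *Econometrica*, 69, 201–209.

IMBENS, G., AND K. KALYANARAMAN (2010), "Optimal Bandwidth Choice for the Regression Discontinuity Estimator," cemmap Working Paper CWP05/10.

IMBENS, G., AND K. KALYANARAMAN (2012), "Optimal Bandwidth Choice for the Regression Discontinuity Estimator," *Review of Economic Studies*, 79, 933–959.

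IMBENS, G., AND S. WAGER (2019), "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

INGSTER, Y., AND I. SUSLINA (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

LEPSKI, O. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and its Applications*, 35, 454–466.

LI, K.-C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Annals of Statistics*, 15, 958–975.

PETROV, V. (1995), *Limit Theorems of Probability Theory*, Oxford University Press, Oxford.

PORTER, J. (2003), "Estimation in the Regression Discontinuity Model," Working Paper, Harvard University.

RUPPERT, D. (1997), "Empirical-Bias Bandwidths for Local Polynomial Nonparametric Regression and Density Estimation," *Journal of the American Statistical Association*, 92, 1049–1062.

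SPOKOINY, V. (1996), "Adaptive Hypothesis Testing Using Wavelets," *Annals of Statistics*, 24, 2477–2498.

THISTLETHWAITE, D., AND D. CAMPBELL (1960), "Regression-Discontinuity Analysis: An Alternative to the Ex Post Facto Experiment," *Journal of Educational Psychology*, 51, 309–317.
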